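\documentclass[10pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}_{\mathrm{LD}}}
\newcommand{\HH}[1]{\mathbb{H}^{#1}_{++}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Near-Optimal Orderings for Rank-Structured Preconditioners\\ in the Bregman Log Determinant Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
How well a Hermitian positive definite matrix $S$ of order $n$ can be preconditioned by a banded, semiseparable or hierarchical matrix, with or without a low-rank correction, depends on the ordering of its rows and columns. We show that an ordering within polylogarithmic factors of the best can be found in polynomial time. Let $\Delta$ be the least Bregman log determinant divergence from $S$ to a positive definite matrix with off-diagonal ranks at most $r$ in \emph{some} ordering or on \emph{some} cluster tree. Given the entries of $S$, the rank $r$ and a tolerance $\varepsilon$, a deterministic algorithm in exact arithmetic returns a permutation and a hierarchical triangular factor. The resulting preconditioner has divergence at most $\Delta\cdot\mathrm{polylog}+\varepsilon$ and off-diagonal ranks at most $(r+\Delta)\cdot\mathrm{polylog}$, and the preconditioned condition number is at most $2$. Here polylog is a fixed polynomial in $\log(n\kappa_2(S)/\varepsilon)$. The running time is polynomial in $n$ and this logarithm, of a high degree that does not depend on $r$. The main tool is an integral formula that associates a weighted graph with every ordering. Its cut weights equal the log determinant cut function on all prefixes of the ordering, and exceed that function by at most a polylogarithmic factor on any cut.
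\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} preconditioner, ordering, rank-structured matrix, Bregman log determinant divergence.}

\section{Introduction}

We study the choice of ordering in the design of a preconditioner for
\begin{equation}\label{eq:system}
Sx=b,\qquad S\in\HH{n},
\end{equation}
where $\HH{n}$ is the set of Hermitian positive definite matrices of order $n\ge2$. Throughout, $\kappa=\kappa_2(S)$ and logarithms are natural. The quality of a preconditioner $P$ is measured by the Bregman log determinant divergence
\[
\D(S,P)=\tr(SP^{-1})-\log\det(SP^{-1})-n .
\]
It is non-negative and unchanged when the same congruence is applied to both arguments.

Bock and Andersen \cite{BA} determined the best correction of rank $r$ to a given approximate factorisation $QQ^*\approx S$ in this sense. They observed that the rank required depends on the permutation used to compute $Q$. They closed by asking how that permutation should be chosen, and pointed to chordal completions as a possible tool. The same question precedes every use of a quasiseparable or hierarchically semiseparable (HSS) preconditioner, since these formats need an ordering or a cluster tree as input.

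The entries of $S$ are a poor guide to the answer. A low-rank term makes the graph of a banded matrix complete, and it can dominate every entry. When $S$ is ill-conditioned, very small entries can also carry a large part of the divergence. We therefore let the ordering be part of the optimisation, and consider
\begin{equation}\label{eq:problem}
\Delta_r=\inf\{\D(S,R):\ R\in\HH{n}\ \text{has width at most } r\}.
\end{equation}
Width is defined in Section~\ref{sec:problem} without reference to an ordering. The feasible set contains the quasiseparable matrices of order $r$ in every ordering and the HSS matrices of rank $r$ on every tree. It also contains the positive definite sums of a matrix of treewidth less than $b$ and a correction of rank $r-b$.

Our main contribution is a polynomial-time approximation algorithm for \eqref{eq:problem}. Let $0<\varepsilon<1$ and $\Lambda=\log(n\kappa/\varepsilon)$. The algorithm finds a permutation $\mathcal P$ and a lower triangular matrix $C$ such that $P=\mathcal P^\top CC^*\mathcal P$ satisfies
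\[
\D(S,P)\le O(\Lambda\log^3n)\,\Delta_r+\varepsilon,\qquad \kappa_2(P^{-1/2}SP^{-1/2})\le2 ,
\]
and the off-diagonal blocks of $C$, in a recursive partition, have rank $O(r\Lambda^4+\Delta_r\Lambda^5)$. The rank bound contains $\Delta_r$, so it is within a polylogarithmic factor of $r$ when $\Delta_r=O(r)$. The algorithm reads the entries of $S$ and is analysed in exact real arithmetic, with elementary functions and spectral decompositions allowed. It costs more than a dense factorisation, although applying $P^{-1}$ is cheap. The result is thus about the tractability of the search over orderings, and we report no experiments.

Section~\ref{sec:problem} reduces the divergence to a function of cuts. Section~\ref{sec:graph} proves the integral formula that represents this function by graphs, and Section~\ref{sec:cut} uses it to find balanced cuts. Section~\ref{sec:prec} assembles the preconditioner and proves the main result, Theorem~\ref{thm:main}. It also gives a variant without parameters, and an application to the permutation question of \cite{BA} for factors of small envelope or treewidth. Section~\ref{sec:summary} lists what remains open.

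\subsection{Related work}

Guarantees for rank-structured approximation usually assume that the tree is given. In the Frobenius norm, Chen et al.\ \cite{Chen} treat hierarchically off-diagonal low-rank matrices, and Amsel et al.\ \cite{Amsel} treat HSS matrices. The problem of optimising over partitions, and possibly over permutations, is posed by Halikias in \cite[Section 4.1.4]{Simons}. In practice, trees are obtained by geometric or algebraic clustering, as in \cite{GOFMM}. For a given tree, Xia and Xin \cite{XiaXin} obtain robust preconditioners by scaling the off-diagonal blocks before truncating them. Our factor is built on the same principle.

Two classical results do search over structures. Chow and Liu \cite{ChowLiu} minimise the Kullback--Leibler divergence over tree-structured distributions, which in our setting means that $R^{-1}$ has the graph of a tree. Oum and Seymour \cite{OumSeymour} approximate the branch-width of a connectivity function, in time exponential in the width. The log determinant cut function is symmetric and submodular. For general submodular functions, Svitkina and Fleischer \cite{SF} find balanced cuts within a factor $O(\sqrt{n/\log n})$, and show that polynomially many function values cannot give a better order. A polylogarithmic factor must therefore exploit more than submodularity.

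We borrow metric relaxation and recursive bisection from Leighton and Rao \cite{LR}, and ball growing from Awerbuch \cite{Awerbuch}. Rounding along a line was used for polymatroidal networks in \cite{CKRV}. Differentiating Gaussian mutual information with respect to the noise level is standard \cite{GSV}. To our knowledge, the graph representation of Theorem~\ref{thm:graph} and the approximation guarantees derived from it are new.

\section{Approximation problem}\label{sec:problem}

We write $S[X,Y]$ for a submatrix and put $S[X]=S[X,X]$. A \emph{cut} is a subset $X$ of the index set, with complement $X^c$. A cut of a set $V$ is \emph{balanced} if each side has at least $|V|/4$ elements.

\begin{definition}[Width]
A Hermitian matrix $R$ of order $n$ has \emph{width at most $r$} if, for every $V\subseteq\{1,\dots,n\}$ with $|V|\ge2$, there is a cut $X$ such that $\rank R[X,X^c]\le r$ and $X\cap V$ is a balanced cut of $V$.
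\end{definition}

The block inversion formula gives $\rank R^{-1}[X,X^c]=\rank R[X,X^c]$ for $R\in\HH{n}$, so inversion preserves width. Adding a Hermitian matrix of rank $q$ increases the width by at most $q$.

\begin{example}\label{ex:width}
Each of the following conditions implies width at most $r$.
\begin{enumerate}
\item In some ordering, $\rank R[X,X^c]\le r$ for every prefix $X$. Take a prefix containing $\lfloor|V|/2\rfloor$ elements of $V$.
\item In some binary cluster tree with singleton leaves, $\rank R[X,X^c]\le r$ for every cluster $X$. Descend from the root, always into the child with more elements of $V$, until the cluster contains at most $2|V|/3$ of them.
\item The graph of $R$ has treewidth less than $r$. Then one can delete at most $r$ vertices so that each component contains at most half of $V$ \cite{RS}. Distribute the components and the deleted vertices greedily between $X$ and $X^c$ to balance $V$. All non-zero entries of $R[X,X^c]$ lie in the rows and columns of the deleted vertices.
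\end{enumerate}
\end{example}

Given a cut $X$, with $X$ listed first, the block factorisation of $S$ is
\begin{equation}\label{eq:block}
S=\begin{bmatrix}I&0\\ \Gamma_S&I\end{bmatrix}
\begin{bmatrix}S_1&0\\0&S_2\end{bmatrix}
\begin{bmatrix}I&\Gamma_S^*\\0&I\end{bmatrix},
\end{equation}
where $S_1=S[X]$, $\Gamma_S=S[X^c,X]S_1^{-1}$, and $S_2=(S^{-1}[X^c])^{-1}$ is the Schur complement. Let $\tau_1\ge\tau_2\ge\dots$ be the singular values of
\[
G=S_2^{-1/2}\Gamma_SS_1^{1/2},
\]
padded with zeros. The numbers $\sigma_j=\tau_j/(1+\tau_j^2)^{1/2}$ are the canonical correlations, that is, the singular values of $S[X^c]^{-1/2}S[X^c,X]S[X]^{-1/2}$. For both $Y=X$ and $Y=X^c$, the eigenvalues of $S[Y]\,S^{-1}[Y]$ are $1+\tau_j^2$, $j\le|Y|$. In particular $1+\tau_1^2\le\kappa$.

The \emph{log determinant cut function} is
\begin{equation}\label{eq:f}
f(S;X)=\log\det S[X]+\log\det S[X^c]-\log\det S=\sum_j\log(1+\tau_j^2).
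\end{equation}
It equals $\D(S,S[X]\oplus S[X^c])$. It is invariant under inversion of $S$ and under diagonal congruence. Since $\sigma_1^2\le\min\{1,f(S;X)\}$,
\begin{equation}\label{eq:entry}
|S_{ij}|^2\le\min\{1,f(S;X)\}\,S_{ii}S_{jj},\qquad i\in X,\ j\notin X .
\end{equation}

The next lemma combines the chain rule for the divergence with the optimality of reduced-rank regression \cite{Anderson}.

\begin{lemma}\label{lem:chain}
Factorise $S,R\in\HH{n}$ as in \eqref{eq:block} along the same cut $X$. Then
\begin{equation}\label{eq:chain}
\D(S,R)=\D(S_1,R_1)+\D(S_2,R_2)+\tr\big(R_2^{-1}(\Gamma_S-\Gamma_R)S_1(\Gamma_S-\Gamma_R)^*\big).
\end{equation}
If $\rank R[X,X^c]\le r$, then $\sum_{j>r}\log(1+\tau_j^2)\le\D(S,R)$.
\end{lemma}
\begin{proof}
The congruence with $\left[\begin{smallmatrix}I&0\\-\Gamma_R&I\end{smallmatrix}\right]$ takes $R$ to $R_1\oplus R_2$. It takes $S$ to a matrix with determinant $\det S_1\det S_2$ and diagonal blocks $S_1$ and
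\[
B=S_2+(\Gamma_S-\Gamma_R)S_1(\Gamma_S-\Gamma_R)^*.
\]
This gives \eqref{eq:chain}. The last two terms of \eqref{eq:chain} add up to $\D(B,R_2)+\log\det(BS_2^{-1})$. Moreover,
\[
\det(BS_2^{-1})=\det\big(I+(G-G')(G-G')^*\big),\qquad G'=S_2^{-1/2}\Gamma_RS_1^{1/2}.
\]
As $\rank G'\le r$, Weyl's inequality shows that the $j$th singular value of $G-G'$ is at least $\tau_{j+r}$.
\end{proof}

A small value of $f$ does not distinguish a few moderate $\tau_j$, which a low-rank block captures, from many small ones, which it does not. We separate the two cases by a threshold.

\begin{definition}[Amplified cut function]
For $0<\eta\le1/2$, let $g_\eta(S;X)=\sum_j\log(1+\tau_j^2/\eta^2)$.
\end{definition}

Since $\log(1+u)\ge u\log2$ on $[0,1]$, this function controls both the rank and the error of truncating $G$ at $\eta$:
\begin{equation}\label{eq:trunc}
\#\{j:\tau_j>\eta\}\le\frac{g_\eta(S;X)}{\log2},\qquad
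\sum_{\tau_j\le\eta}\tau_j^2\le\frac{\eta^2g_\eta(S;X)}{\log2}.
\end{equation}
Bernoulli's inequality gives $\log(1+\tau^2/\eta^2)\le\eta^{-2}\log(1+\tau^2)$. Hence $g_\eta\le f/\eta^2$. By Lemma~\ref{lem:chain} we also have
\begin{equation}\label{eq:competitor}
g_\eta(S;X)\le r\log(1+\kappa/\eta^2)+\D(S,R)/\eta^2\qquad\text{if }\rank R[X,X^c]\le r .
\end{equation}
The amplified function is itself a log determinant cut function, of a matrix twice as large.

\begin{lemma}\label{lem:double}
Scale $S\in\HH{m}$ so that its eigenvalues lie in $[\kappa^{-1/2},\kappa^{1/2}]$, and put
\[
M=\begin{bmatrix}S&I\\I&cS^{-1}\end{bmatrix},\qquad c=\frac1{1-\eta^2}.
\]
Then $M\in\HH{2m}$ and $\kappa_2(M)\le9\kappa/\eta^2$. For every cut $X$, the set $\tilde X=X\cup(m+X)$ satisfies $f(M;\tilde X)=2g_\eta(S;X)$.
\end{lemma}
\begin{proof}
The matrix $M$ is unitarily similar to the direct sum of the blocks $\left[\begin{smallmatrix}\lambda&1\\1&c/\lambda\end{smallmatrix}\right]$ over the eigenvalues $\lambda$ of $S$. Each block has determinant $c-1\ge\eta^2$ and trace at most $3\sqrt\kappa$. This proves the first two claims and shows that $\det M=(c-1)^m$. Next,
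\[
\det M[\tilde X]=\det\big(c\,S[X]\,S^{-1}[X]-I\big)=\prod_{j\le|X|}\big(c(1+\tau_j^2)-1\big)=(c-1)^{|X|}e^{g_\eta(S;X)} .
\]
The same formula holds for $X^c$. Substitute these determinants into \eqref{eq:f}.
\end{proof}

\section{Representing the cut function by graphs}\label{sec:graph}

In this section $M\in\HH{N}$, $N\ge2$, is scaled so that its eigenvalues lie in $[\kappa_M^{-1/2},\kappa_M^{1/2}]$, where $\kappa_M\ge\kappa_2(M)$. For symmetric weights $W_{ij}\ge0$ we write $W(Z)=\sum_{i\in Z,\,j\notin Z}W_{ij}$. No single graph can approximate $f$ well on all cuts.

\begin{example}
Let $M=I+N\mathbf1\mathbf1^*$. For every cut with two non-empty sides,
\[
f(M;Z)=\log\frac{(1+N|Z|)(1+N|Z^c|)}{1+N^2}=\Theta(\log N).
\]
Any graph has a cut that carries at least half of its total weight, and a vertex that meets at most a fraction $2/N$ of it. Its cut weights therefore differ from $f$ by a factor $\Omega(N)$, however they are scaled.
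\end{example}

We let the graph depend on an ordering, which we take to be $1,\dots,N$. For $\theta\in\mathbb R^N$ put
\[
\Theta=\diag(e^{\theta_1},\dots,e^{\theta_N}),\qquad K(\theta)=\Theta^{1/2}(M+\Theta)^{-1}\Theta^{1/2}.
\]
Then $0\prec K\prec I$. Differentiation and the eigenvalue bounds on $M$ give
\begin{equation}\label{eq:K}
\frac{\partial K_{ii}}{\partial\theta_l}=-|K_{il}|^2\quad(l\ne i),\qquad
K_{ii}\le\sqrt{\kappa_M}\,e^{\theta_i},\qquad 1-K_{ii}\le\sqrt{\kappa_M}\,e^{-\theta_i}.
\end{equation}

\begin{definition}[Graph of an ordering]
Let $\theta(s,t)$ be the vector with entries $t+sl$, $l=1,\dots,N$. For $i\ne j$ define
\begin{equation}\label{eq:W}
w_{ij}(s)=\int_{\mathbb R}|K_{ij}(\theta(s,t))|^2\,dt,\qquad W_{ij}=|i-j|\int_{\mathbb R}w_{ij}(s)\,ds .
\end{equation}
\end{definition}

The map $(s,t)\mapsto(\theta_i,\theta_j)$ has Jacobian of modulus $|i-j|$. Hence $W_{ij}=\iint|K_{ij}|^2\,d\theta_i\,d\theta_j$, where $\theta_l$ depends affinely on $l$. The next lemma shows in particular that this integral converges.

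\begin{lemma}\label{lem:K}
Let $Z$ be any cut.
\begin{enumerate}
\item[(a)] For every $s$, $\ \sum_{i\in Z,\,j\notin Z}w_{ij}(s)\le\frac12f(M;Z)$.
\item[(b)] For every $\theta$, $i\in Z$ and $j\notin Z$, $\ |K_{ij}(\theta)|^2\le\min\{1,f(M;Z)\}\sqrt{\kappa_M}\,e^{-(|\theta_i|+|\theta_j|)/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a positive diagonal matrix $\Theta_0$. Put $\Theta=e^t\Theta_0$, $Y=Z^c$ and $F(t)=f(M+\Theta;Z)$. We have
\[
\frac{d}{dt}\log\det(M+\Theta)[Z]=\tr\big((K^{-1}[Z])^{-1}\big)=\tr\big(K[Z]-K[Z,Y]K[Y]^{-1}K[Y,Z]\big).
\]
The same holds with $Z$ and $Y$ exchanged, and $\frac{d}{dt}\log\det(M+\Theta)=\tr K$. Since $K\prec I$,
\[
-F'(t)=\tr\big(K[Z,Y]K[Y]^{-1}K[Y,Z]\big)+\tr\big(K[Y,Z]K[Z]^{-1}K[Z,Y]\big)\ge2\|K[Z,Y]\|_F^2 .
\]
Now $F\ge0$ and $F(-\infty)=f(M;Z)$, so integration over $t$ proves (a).

We have also shown that adding a positive diagonal matrix does not increase $f$. Together with the invariances of $f$ and the identity $I-K=\Theta^{-1/2}(M^{-1}+\Theta^{-1})^{-1}\Theta^{-1/2}$, this gives
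\[
f(K;Z)=f(M+\Theta;Z)\le f(M;Z),\qquad f(I-K;Z)=f(M^{-1}+\Theta^{-1};Z)\le f(M;Z).
\]
Apply \eqref{eq:entry} to $K$ and to $I-K$, and take the geometric mean of the two bounds:
\[
|K_{ij}|^2\le\min\{1,f(M;Z)\}\,\big(K_{ii}(1-K_{ii})\,K_{jj}(1-K_{jj})\big)^{1/2}.
\]
By \eqref{eq:K}, $K_{ii}(1-K_{ii})\le\sqrt{\kappa_M}\,e^{-|\theta_i|}$, and (b) follows.
\end{proof}

\begin{theorem}\label{thm:graph}
Let $T=4\log(16N^2\sqrt{\kappa_M})$ and $\beta=1+T(1+\log N)$. The weights \eqref{eq:W} satisfy
\begin{align}
W(Z)&=f(M;Z)&&\text{for every prefix }Z=\{1,\dots,p\},\label{eq:exact}\\
W(Z)&\le\beta f(M;Z)&&\text{for every cut }Z.\label{eq:dom}
\end{align}
\end{theorem}
\begin{proof}
To prove \eqref{eq:exact}, fix $i$, set $\theta_l=a+s(l-i)$, and define
\[
h_i(s)=\int_{\mathbb R}\big(\mathbf1_{\{a>0\}}-K_{ii}(\theta)\big)\,da .
\]
By \eqref{eq:K}, the integrand is bounded in modulus by $\sqrt{\kappa_M}\,e^{-|a|}$, uniformly in $s$. Lemma~\ref{lem:K}(b) allows us to differentiate under the integral sign, and \eqref{eq:K} gives $h_i'(s)=\sum_{l\ne i}(l-i)\,w_{il}(s)$. When we sum over $i\le p$, the terms with $l\le p$ cancel in pairs. Integration over $s$ then yields
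\begin{equation}\label{eq:flow}
\sum_{i\le p}\big(h_i(+\infty)-h_i(-\infty)\big)=W(\{1,\dots,p\}).
\end{equation}

It remains to compute the limits. With $J$ the set of indices other than $i$,
\[
K_{ii}=\frac{e^a}{e^a+v},\qquad v=M_{ii}-M[i,J]\,\big((M+\Theta)[J]\big)^{-1}M[J,i].
\]
As $s\to+\infty$, we have $e^{\theta_l}\to0$ for $l<i$ and $e^{\theta_l}\to\infty$ for $l>i$. As $s\to-\infty$, the roles are reversed. The respective limits of $v$ are therefore the Cholesky pivots
\[
v_i^+=\frac{\det M[\{1,\dots,i\}]}{\det M[\{1,\dots,i-1\}]},\qquad
v_i^-=\frac{\det M[\{i,\dots,N\}]}{\det M[\{i+1,\dots,N\}]}.
\]
For constant $v>0$ we have $\int(\mathbf1_{\{a>0\}}-e^a/(e^a+v))\,da=\log v$. Dominated convergence gives $h_i(\pm\infty)=\log v_i^\pm$. The left side of \eqref{eq:flow} thus telescopes to $f(M;\{1,\dots,p\})$.

To prove \eqref{eq:dom}, split each $W_{ij}$ according to whether $|\theta_i-\theta_j|=|s|\,|i-j|$ is at most $T$ or not. In the first region, $|s|\le T$ and $|i-j|\le\min\{N,T/|s|\}$. By Lemma~\ref{lem:K}(a), this region contributes to $W(Z)$ at most
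\[
\tfrac12f(M;Z)\int_{-T}^{T}\min\{N,T/|s|\}\,ds=T(1+\log N)\,f(M;Z).
\]
In the second region, $|\theta_i|+|\theta_j|>T$. By Lemma~\ref{lem:K}(b), each of the at most $N^2/4$ pairs across the cut contributes at most
\[
f(M;Z)\sqrt{\kappa_M}\,e^{-T/4}\iint e^{-(|\theta_i|+|\theta_j|)/4}\,d\theta_i\,d\theta_j=64\sqrt{\kappa_M}\,e^{-T/4}f(M;Z).
\]
By the choice of $T$, these contributions add up to at most $f(M;Z)$.
\end{proof}

\section{Approximating the best balanced cut}\label{sec:cut}

Inequality \eqref{eq:dom} says that an unknown good cut is light in the graph of \emph{every} ordering. Identity \eqref{eq:exact} says that a light prefix of an ordering is a good cut. We connect the two through a metric, which proposes an ordering and is then corrected by the graph of that ordering.

\begin{theorem}\label{thm:cut}
Let $S\in\HH{m}$ with $m\ge2$ and $\kappa_2(S)\le\kappa$, and let $0<\eta\le1/2$. A deterministic algorithm finds a cut $X$ with $|X|,|X^c|\ge m/14$ and
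\[
g_\eta(S;X)\le\alpha\Big(1+\min_{Y\ \mathrm{balanced}}g_\eta(S;Y)\Big),\qquad \alpha=O\big(\log^2m\,\log(m\kappa/\eta)\big).
\]
The number of operations is polynomial in $m$ and $\log(\kappa/\eta)$.
\end{theorem}
\begin{proof}
Write $g=g_\eta(S;\cdot)$, and let $Y$ be a balanced cut that minimises $g$. Let $\beta$ be the constant of Theorem~\ref{thm:graph} for $N=2m$ and $\kappa_M=9\kappa/\eta^2$. We take $\alpha=120\beta\log m$.

\emph{Step 1: graphs.} Given an ordering of $\{1,\dots,m\}$, order the indices of the matrix $M$ in Lemma~\ref{lem:double} by replacing each $i$ with the pair $i,\,m+i$. Form the graph \eqref{eq:W}, merge each pair into one vertex, and halve the weights. The resulting graph $W$ satisfies $W(Z)=g(Z)$ on prefixes and $W(Z)\le\beta g(Z)$ on all cuts. Applying the latter to singletons shows that its total weight is at most $\beta m\log(1+\kappa/\eta^2)$.

\emph{Step 2: from a metric to a cut.} Let $\mathcal M$ be the polytope of pseudometrics $d$ on $\{1,\dots,m\}$ with
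\[
d_{ij}\le1,\qquad \sum_jd_{ij}\ge m/4\quad\text{for all }i .
\]
We regard $d$ and $W$ as vectors indexed by unordered pairs. The polytope contains the metric $d^Y$ that equals $1$ on pairs separated by $Y$ and $0$ otherwise, and $\langle W,d^Y\rangle=W(Y)\le\beta g(Y)$.

Fix $d\in\mathcal M$ and put $\rho=1/(120\log m)$. Choose a point, and let $B_j$ be the set of points within distance $j\rho$ of it. Take the least $j\ge0$ with $|B_{j+1}|\le\frac{15}{14}|B_j|$. Keep $B_j$ as a group, discard $B_{j+1}\setminus B_j$, and repeat the procedure on the points that remain. The groups are more than $\rho$ apart and contain at least $14m/15$ points in total.

Each group has radius at most $1/8$, because $(15/14)^j\le m$ implies $j\le15\log m$. For a group of size $b$, the constraint at its centre gives $m/4\le b/8+(m-b)$, so $b\le6m/7$. Add groups to a set $A$, in decreasing order of size, until $|A|\ge m/14$. Then $|A|\le6m/7$, and the other groups contain at least $14m/15-6m/7\ge m/14$ points.

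Order the points by $x_i=d(i,A)$, and let $W$ be the graph of this ordering. For $0\le c<\rho$, the set $X_c=\{i:x_i\le c\}$ is a prefix, and both of its sides have at least $m/14$ elements. Since $|x_i-x_j|\le d_{ij}$,
\[
\int_0^\rho g(X_c)\,dc=\int_0^\rho W(X_c)\,dc\le\sum_{i<j}W_{ij}|x_i-x_j|\le\langle W,d\rangle .
\]
The best of these prefixes, which we call $X(d)$, thus satisfies
\begin{equation}\label{eq:round}
g(X(d))\le120\log m\,\langle W,d\rangle .
\end{equation}

\emph{Step 3: finding the metric.} Put $U=\lceil1+\beta m\log(1+\kappa/\eta^2)\rceil$. Start from the metric with all distances equal to $1$, and repeat the following $m^2U^2$ times. Compute $X(d)$, and compute an approximation $\tilde W$ of the corresponding graph with $\|\tilde W-W\|_1\le1$. Then replace $d$ by the Euclidean projection of $d-\tilde W/U^2$ onto $\mathcal M$. Return the best cut encountered.

By Step 1, $\|\tilde W\|_2\le U$. If $\langle\tilde W,d-d^Y\rangle\ge1$, the update therefore decreases $\|d-d^Y\|_2^2$ by at least $2/U^2-1/U^2=1/U^2$. This squared distance is initially less than $m^2$, so some iterate has $\langle\tilde W,d-d^Y\rangle<1$. For that iterate $\langle W,d\rangle\le\beta g(Y)+2$. As $\beta\ge2$, \eqref{eq:round} gives the claim.

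\emph{Step 4: cost.} It suffices to compute each weight $\iint|K_{ij}|^2\,d\theta_i\,d\theta_j$ to within $N^{-2}$. By Lemma~\ref{lem:K}(b), the integral may be restricted to a square of side $O(\log(N\kappa_M))$. The derivative of $K$ in a direction $u$ is
\[
\tfrac12\big(\diag(u)K+K\diag(u)\big)-K\diag(u)K,
\]
which has norm at most $2\|u\|_\infty$. The integrand is therefore $O(N)$-Lipschitz in $(\theta_i,\theta_j)$, and a Riemann sum with polynomially many terms is accurate enough. We round the results to rationals with a common denominator of polynomial size. Each projection is then a convex quadratic program with rational data, which is solvable in polynomial time \cite{KTK}. The projection is piecewise affine with coefficients of polynomial length, so the number of digits grows only additively over the iterations.
\end{proof}

\begin{remark}
Without the doubling in Step 1, the proof gives the same result for $f$, with $\alpha=O(\log^2m\,\log(m\kappa))$. This is an approximation algorithm for balanced partitioning by Gaussian mutual information. The function $f$ generalises the cut function of a graph: if $A$ is an adjacency matrix, then $f(I+tA;X)=t^2A(X)+O(t^3)$.
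\end{remark}

\section{A preconditioner with a near-optimal ordering}\label{sec:prec}

Put $L=14\log n$ and $\eta_0=1/(6L)$. We build a binary tree of clusters $V$, each with a matrix $S_V$, starting from the full index set and $S$. For a cluster with $|V|\ge2$, we proceed as follows.
\begin{enumerate}
\item Choose a threshold $\eta_V\le\eta_0$, by a rule given below, and apply Theorem~\ref{thm:cut} to $S_V$ and $\eta_V$. Call the resulting cut $X_V$.
\item Factorise $S_V$ as in \eqref{eq:block}. The first child is $X_V$, with matrix $S_1$. The second child is $V\setminus X_V$, with matrix $S_2$.
\item Obtain $\hat G_V$ from $G_V=S_2^{-1/2}\Gamma_{S_V}S_1^{1/2}$ by discarding the singular values that are at most $\eta_V$. Put $k_V=\rank\hat G_V$ and $\hat\Gamma_V=S_2^{1/2}\hat G_VS_1^{-1/2}$.
\item With $C_1$ and $C_2$ the factors of the children, and $C_V=\sqrt{S_V}$ for singletons, set
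\[
C_V=\begin{bmatrix}C_1&0\\ \hat\Gamma_VC_1&C_2\end{bmatrix}.
\]
\end{enumerate}
The leaves, read from left to right, define a permutation $\mathcal P$. With $C$ the factor of the root, the preconditioner is
\begin{equation}\label{eq:P}
P=\mathcal P^\top CC^*\mathcal P .
\end{equation}
If the off-diagonal blocks are kept in factored form, then storing $C$ and applying $P^{-1}$ both cost $O(n+\sum_V|V|k_V)$. Sums over $V$ run over the clusters with $|V|\ge2$.

A child has at most $13/14$ of the elements of its parent, so at most $L$ levels contain such clusters. The eigenvalues of a principal submatrix or a Schur complement lie between the extreme eigenvalues of the matrix. Hence $\kappa_2(S_V)\le\kappa$ for all $V$.

\begin{lemma}\label{lem:P}
For any choice of thresholds $\eta_V\le\eta_0$,
\[
e^{-1/3}P\preceq S\preceq e^{1/3}P,\qquad \D(S,P)\le e^{1/3}\sum_V\|G_V-\hat G_V\|_F^2 .
\]
In particular, $\kappa_2(P^{-1/2}SP^{-1/2})\le2$.
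\end{lemma}
\begin{proof}
The factorisation \eqref{eq:block} of $P_V=C_VC_V^*$ has the blocks $P_1=C_1C_1^*$, $P_2=C_2C_2^*$ and $\hat\Gamma_V$. The congruence with $\left[\begin{smallmatrix}I&0\\-\hat\Gamma_V&I\end{smallmatrix}\right]$ takes $P_V$ to $P_1\oplus P_2$, and takes $S_V$ to
\[
(S_1\oplus S_2)^{1/2}EE^*(S_1\oplus S_2)^{1/2},\qquad E=\begin{bmatrix}I&0\\G_V-\hat G_V&I\end{bmatrix}.
\]
Both $E$ and $E^{-1}$ have norm at most $1+\eta_0$. By induction on the height $h\le L$ of $V$,
\[
(1+\eta_0)^{-2h}P_V\preceq S_V\preceq(1+\eta_0)^{2h}P_V ,
\]
and $(1+\eta_0)^{2L}\le e^{1/3}$. For the pair $(S_V,P_V)$, the last term of \eqref{eq:chain} is
\[
\tr\big(S_2^{1/2}P_2^{-1}S_2^{1/2}(G_V-\hat G_V)(G_V-\hat G_V)^*\big)\le e^{1/3}\|G_V-\hat G_V\|_F^2 .
\]
Sum \eqref{eq:chain} over the tree, and note that the divergence vanishes at the leaves.
\end{proof}

The use of Schur complements in step 2 allows the error of any competitor to be shared among the clusters without being counted twice on a level.

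\begin{lemma}\label{lem:R}
Let $R\in\HH{n}$, and define matrices $R_V$ by applying step 2 to $R$, with the cuts $X_V$ found for $S$. For every level of the tree,
\[
\sum_{V\text{ on that level}}\D(S_V,R_V)\le\D(S,R).
\]
For every cluster $V$ and every cut $X$, $\ \rank R_V[V\cap X,V\setminus X]\le\rank R[X,X^c]$.
\end{lemma}
\begin{proof}
The first claim follows by induction from \eqref{eq:chain}, whose terms are non-negative. For the second, $R_V$ is obtained from $R$ by inversions and by passing to principal submatrices. Neither operation increases the rank across a cut.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $S\in\HH{n}$, $1\le r\le n$, $0<\varepsilon<1$ and $\Lambda=\log(n\kappa/\varepsilon)$. Given $S$, $r$ and $\varepsilon$, a deterministic algorithm computes a preconditioner \eqref{eq:P} such that
\begin{align*}
\D(S,P)&\le O(\Lambda\log^3n)\,\Delta_r+\varepsilon,\\
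\max_Vk_V&=O\big(\Lambda\log^2n\,(r\Lambda+\Delta_r\log^2n)\big),\\
\kappa_2(P^{-1/2}SP^{-1/2})&\le2 .
\end{align*}
The implied constants are absolute, and the number of operations is polynomial in $n$ and $\Lambda$.
\end{theorem}
\begin{proof}
Consider the thresholds $\eta_0,\eta_0/2,\dots,\eta_*$, where $\eta_*$ is the first term that is at most $\sqrt\varepsilon/(2n)$. There are $O(\Lambda)$ of them. Let $\alpha=O(\Lambda\log^2n)$ be the constant of Theorem~\ref{thm:cut} for $m=n$ and $\eta=\eta_*$. It is valid for every cluster and every threshold on the list. Put $H=1+\log(1+\kappa/\eta_*^2)=O(\Lambda)$.

At a cluster $V$, run the algorithm of Theorem~\ref{thm:cut} for every threshold $\eta$, obtaining cuts $X_\eta$. Say that $\eta$ \emph{passes} if $g_\eta(S_V;X_\eta)\le2\alpha rH$. Let $\eta_V$ be the smallest threshold that passes, or $\eta_0$ if none does. The operation count follows from Theorem~\ref{thm:cut}, and the condition number from Lemma~\ref{lem:P}.

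Let $R\in\HH{n}$ have width at most $r$. Put $\Delta=\D(S,R)$ and $\Delta_V=\D(S_V,R_V)$. By the definition of width and Lemma~\ref{lem:R}, the matrix $R_V$ has rank at most $r$ across some balanced cut of $V$. Theorem~\ref{thm:cut} and \eqref{eq:competitor} then give
\begin{equation}\label{eq:node}
g_\eta(S_V;X_\eta)\le\alpha\big(rH+\Delta_V/\eta^2\big)
\end{equation}
for every threshold. In particular, a threshold $\eta$ can fail only if $rH<\Delta_V/\eta^2$.

Write $g_V=g_{\eta_V}(S_V;X_V)$. There are three cases.
\begin{enumerate}
\item No threshold passes. Then $\eta_V=\eta_0$ fails, and \eqref{eq:node} gives $g_V\le2\alpha\Delta_V/\eta_0^2$.
\item The threshold $\eta_V$ passes and $\eta_V>\eta_*$. Then $\eta_V/2$ fails, so $g_V\le2\alpha rH\le8\alpha\Delta_V/\eta_V^2$.
\item The threshold $\eta_V=\eta_*$ passes. Then $g_V\le2\alpha rH$ and $\|G_V-\hat G_V\|_F^2\le n\eta_*^2$.
\end{enumerate}
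By \eqref{eq:trunc}, in all three cases
\[
k_V\le\frac{2\alpha}{\log2}\max\{rH,\,36L^2\Delta_V\},\qquad
\|G_V-\hat G_V\|_F^2\le\frac{8\alpha}{\log2}\,\Delta_V+n\eta_*^2 .
\]
Lemma~\ref{lem:R} gives $\Delta_V\le\Delta$ and $\sum_V\Delta_V\le L\Delta$. Fewer than $n$ clusters are split, so Lemma~\ref{lem:P} yields
\[
\D(S,P)\le17\alpha L\Delta+\varepsilon .
\]
The algorithm does not depend on $R$, so we may take the infimum over $R$ in both bounds.
\end{proof}

\begin{remark}
Suppose that an approximate factorisation $QQ^*\approx S$ is already available. Apply Theorem~\ref{thm:main} to $Q^{-1}SQ^{-*}$, with $\kappa$ now the condition number of that matrix, and precondition with $QPQ^*$. By congruence invariance, the result competes with all matrices $QRQ^*$ in which $R$ has width at most $r$. The rank-$r$ corrections of \cite{BA} are the special case $\rank(R-I)\le r$.
\end{remark}

\subsection{Ranks that vary along the ordering}

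For an ordering with prefixes $X_1,\dots,X_{n-1}$, the \emph{rank profile} of $R$ is the vector with entries $r_p=\rank R[X_p,X_p^c]$. In the ordering $\mathcal P$, every cluster is an interval. Put
\[
\bar k_p=\sum_{V\text{ containing positions }p\text{ and }p+1}k_V .
\]
Since $C$ is triangular and invertible, $CC^*$ and the lower triangle of $C$ have the same rank across each prefix. The rank profile of $P$ is therefore bounded by $\bar k$, and the storage is $O(n+\|\bar k\|_1)$.

The next theorem needs no target rank, and it controls the largest rank, the storage and all other symmetric measures of the profile at once. A norm is called \emph{symmetric} if it is invariant under permutations and sign changes of the entries.

\begin{theorem}\label{thm:profile}
Take $\eta_V=\eta_0$ for all $V$. The construction then needs a number of operations polynomial in $n$ and $\log\kappa$, and $\kappa_2(P^{-1/2}SP^{-1/2})\le2$. For every ordering, every $R\in\HH{n}$ with rank profile $\mathbf r$ in that ordering, and every symmetric norm,
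\[
\|\bar k\|\le O\big(\log^5n\,\log(n\kappa)\big)\,\big\|\mathbf r\log\kappa+\big(1+\D(S,R)\big)\mathbf1\big\| .
\]
\end{theorem}
\begin{proof}
The first two claims follow from Theorem~\ref{thm:cut} and Lemma~\ref{lem:P}. Let $X_p$ be the prefixes of the competing ordering, and put $y_p=f(S;X_p)$. By \eqref{eq:f} and Lemma~\ref{lem:chain}, $y_p\le r_p\log\kappa+\D(S,R)$.

Let $b_V$ be the minimum of $f(S_V;\cdot)$ over the balanced cuts of $V$. Theorem~\ref{thm:cut}, \eqref{eq:trunc} and the bound $g_\eta\le f/\eta^2$ give
\begin{equation}\label{eq:kV}
k_V\le\frac{\alpha}{\log2}\big(1+36L^2b_V\big),\qquad \alpha=O\big(\log^2n\,\log(n\kappa)\big).
\end{equation}

Fix a level of the tree, and let $V$ run over its clusters. Put $y_p^V=f(S_V;V\cap X_p)$. Apply Lemma~\ref{lem:R} to the matrix $S[X_p]\oplus S[X_p^c]$, which has rank zero across $X_p$ and divergence $y_p$. Lemma~\ref{lem:chain} with $r=0$ then gives
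\[
\sum_Vy_p^V\le y_p .
\]
As $p$ increases, $|V\cap X_p|$ takes every value from $1$ to $|V|-1$. At least $|V|/3$ of these values lie in $[|V|/4,\,3|V|/4]$, so $y_p^V\ge b_V$ for at least $|V|/3$ positions $p$.

Let $z\in\mathbb R^{n-1}$ equal $b_V$ at the $|V|-1$ gaps inside each cluster $V$ of the level, and zero elsewhere. Select any $q$ entries of $z$, of which $q_V$ lie inside $V$. Choose a set $J_V$ of $\lceil q_V/3\rceil$ positions with $y_p^V\ge b_V$, and let $J=\bigcup_VJ_V$. Then $|J|\le q$ and
\[
\sum_Vq_Vb_V\le3\sum_V\sum_{p\in J_V}y_p^V\le3\sum_{p\in J}y_p .
\]
For every $q$, the $q$ largest entries of $z$ thus add up to at most three times the sum of the $q$ largest entries of $y$. Fan's dominance theorem \cite[Chapter IV]{Bhatia} gives $\|z\|\le3\|y\|$ for every symmetric norm. Combine this with \eqref{eq:kV}, and sum over the at most $L$ levels.
\end{proof}

We return to the permutation question of \cite{BA}. The \emph{envelope} of a lower triangular matrix consists of the positions in each row from the first non-zero entry to the diagonal.

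\begin{corollary}
Suppose that, for some unknown permutation $\Pi$, lower triangular matrix $Q$ and Hermitian matrix $B$ of rank at most $q$, the matrix $R=\Pi^\top QQ^*\Pi+B$ is positive definite. Put $\Delta=\D(S,R)$.
\begin{enumerate}
\item[(a)] If the envelope of $Q$ has $e$ entries, then the preconditioner of Theorem~\ref{thm:profile} has preconditioned condition number at most $2$. Its storage and cost of application are
\[
O\big((e+n(1+q+\Delta))\log^7(n\kappa)\big).
\]
\item[(b)] If the graph of $QQ^*$ has treewidth less than $b$, and $r=b+q\le n$, then the bounds of Theorem~\ref{thm:main} hold with $\Delta$ in place of $\Delta_r$.
\end{enumerate}
\end{corollary}
\begin{proof}
The rank of $QQ^*$ across the $p$th prefix is at most the number of rows $i>p$ of $Q$ that have a non-zero entry in a column $j\le p$. These numbers add up to at most $e$. Hence $\|\mathbf r\|_1\le e+nq$ in the ordering $\Pi$, and (a) is Theorem~\ref{thm:profile} for the $1$-norm. In (b), $R$ has width at most $b+q$ by Example~\ref{ex:width}, so $\Delta_r\le\Delta$.
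\end{proof}

\section{Summary \& outlook}\label{sec:summary}

The search over orderings and cluster trees for a rank-structured preconditioner can be carried out in polynomial time, at the price of polylogarithmic factors and with the optimal divergence added to the rank. Three facts make this possible. The amplified cut function is again a log determinant cut function (Lemma~\ref{lem:double}). Any such function is represented exactly by a graph along any ordering, and that graph is nearly dominated by it on all other cuts (Theorem~\ref{thm:graph}). Finally, the divergence of a competitor is shared without repetition among the Schur complements on each level (Lemma~\ref{lem:R}).

Several questions remain. We do not know whether the term $\Delta_r$ can be removed from the rank in Theorem~\ref{thm:main} if the bound on the condition number is given up. Nor do we know whether the factor $\log\kappa_M$ in Theorem~\ref{thm:graph} is needed. For an incomplete Cholesky factor of large envelope and treewidth, our results optimise the ordering of the correction, but not the ordering used to compute the factor itself. That part of the question in \cite{BA} is still open.

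A practical version would need a cheaper way to obtain the weights \eqref{eq:W}. They are integrals of squared entries of scaled inverses of diagonal shifts of one matrix, so selected inversion and sketching are natural tools to try.

\end{document}
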